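\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PR}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\e}{\varepsilon}

\title{Optimal Tolerances for Validation and Certification\\ with Estimated Diameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the tests with estimated diameters of Scovel and Steinwart can be
improved. Their validation test applies to a function of independent inputs with essential
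diameter $D$, coefficient of separability at most $c$, and tail function at least $\tau$ at
accuracy $\e$. It uses on the order of $1/\tau$ samples and needs a tolerance of order $cD$
in the performance threshold. Fix a reliability level $p\geq 1/2$, suppose that
$\gamma:=(1+\e)c\leq 1/4$, allow any number of inputs, and let $\tau\to0$. We show that with
$\tau^{-\alpha}$ samples the smallest tolerance that any test can handle tends to $cD$ if
$0<\alpha<2$, is $(3-\alpha/2+O(\gamma^2))(1+\e)c^2D$ if $2<\alpha\leq4$, and tends to an
explicit value $h_0=(1+O(\gamma^2))(1+\e)c^2D$ if $\alpha>4$. Below $h_0$ no sample size
suffices. The upper bounds come from an inequality by which mass in two distant tails forces
mass into short intervals between them. For certification from separate samples of a model
and of its deviation, with $\e\leq1$, we find the smallest tolerance that is testable for
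every $\tau$, up to a factor depending only on $p$.
\end{abstract}

\section{Introduction}

Concentration of measure converts a bound on the sensitivity of a system into a guarantee on
its performance. Lucas, Owhadi and Ortiz \cite{LOO} based a method of validation and
certification on this fact, and the best inequalities available under such bounds are
studied in \cite{OUQ}. Scovel and Steinwart \cite{SS} recast the method as hypothesis
testing and showed how the sensitivity may be estimated from the sample. Minimax theory has
been developed for other kinds of tolerant hypotheses, see e.g.\ \cite{KMWB}, but we know of
no lower bounds for the tests with estimated diameters in \cite{SS}. In this paper we supply
such bounds, together with tests that nearly attain them.

We first recall the problem. The performance of a system is a random variable $U=F(X)$,
where $X$ has finitely many independent components. A customer requires
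$\PR(U\geq a)\geq p$, but will accept that the threshold be lowered to $a'=a-h$. We call $h$
the \emph{tolerance}. The task is to test
\[
\cH_a:=\{U:\PR(U\geq a)\geq p\}\quad\text{against}\quad
\cK_{a'}:=\{U:\PR(U\geq a')<p\}
\]
from i.i.d.\ copies of $U$. The sensitivity of $F$ is measured by its McDiarmid diameter
$\cD_F$, which is hard to estimate. It is therefore assumed in \cite[Cor.~5.1]{SS} that
$\cD_F\leq cD$, where $D$ is the essential diameter of $U$ and $c$ is a known bound on the
\emph{coefficient of separability}. So that $D$ can be estimated, it is also assumed that
$U$ has two tails of mass at least $\tau$ which lie $D/(1+\e)$ apart. The resulting test
uses on the order of $1/\tau$ samples and needs a tolerance of order $cD$.

In that argument the tail assumption serves only to estimate $D$. We show that it also
prevents the law of $U$ from having gaps much longer than $c^2D$, and we determine how much
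mass it forces into longer intervals. Let $p\geq1/2$ and $\gamma=(1+\e)c\leq1/4$, place no
bound on the number of inputs, and let $\tau\to0$ with everything else fixed. Then the
smallest tolerance that can be tested with $\tau^{-\alpha}$ samples behaves as follows
(Corollary \ref{cor_phase}).
\[
\begin{array}{c|c}
\text{exponent of the sample size}&\text{smallest tolerance}\\ \hline
0<\alpha<2& cD\\
2<\alpha\leq4& \bigl(3-\alpha/2+O(\gamma^2)\bigr)(1+\e)c^2D\\
\alpha>4& h_0=\bigl(1+O(\gamma^2)\bigr)(1+\e)c^2D
\end{array}
\]
Thus the order $cD$ in \cite{SS} is optimal at the sample size used there, and it stays
optimal until that sample size is squared. At this point the tolerance drops by a factor of
order $c$, which for a sum of $m$ equally influential inputs is $m^{-1/2}$. A second
squaring gains a further factor of about two. After that nothing can be gained, since for
small $\tau$ no test exists below the explicit value $h_0$.

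The reason for the order $c^2D$ is simple. Only inputs that can move $F$ by more than $h$
can jump over an interval of length $h$, and together they move $F$ by at most $\cD_F^2/h$.
If this is less than $D$, the remaining inputs must carry $F$ through the interval. The main
work is to find how rarely this can happen. The worst systems reach one tail through their
large inputs and the other through their small ones, and this produces the exponents between
$2$ and $4$.

Section \ref{sec_mass} states the underlying inequality and relates it to earlier work.
Section \ref{sec_val} applies it to validation. Section \ref{sec_cert} treats certification,
where the gain survives only if the range of one summand is small compared with the
McDiarmid diameter of the other. Proofs are in Section \ref{sec_proofs}, and the standard
results they use are stated in the Appendix.

\section{Tail Mass and the Mass of an Interval}\label{sec_mass}

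Let $F$ be a measurable real function on a product
$\mathcal X^1\times\dots\times\mathcal X^m$ with a product probability measure $\PR$. The
partial diameter $d_j$ is the supremum of $F(x)-F(x')$ over pairs that differ only in the
$j$-th component, and $\cD_F^2:=\sum_jd_j^2$. We write $D_U$ for the essential diameter
$\operatorname{ess\,sup}U-\operatorname{ess\,inf}U$. Given positive numbers $\Delta,R,h$,
define
\begin{equation}\label{params}
\kappa:=\frac{h^2}{h^2+\Delta^2},\qquad \rho:=\frac{hR}{\Delta^2},\qquad
N:=\Bigl\lceil\frac{\Delta^2}{h^2}\Bigr\rceil-1 .
\end{equation}
Thus $N$ is the largest integer with $Nh^2<\Delta^2$.

\begin{theorem}\label{thm_mass}
Suppose that $\cD_F\leq\Delta$ and that, for some $\xi\in\mathbb R$ and $0<\tau<1$,
\[
\PR(F\leq\xi)\geq\tau,\qquad \PR(F\geq\xi+R)\geq\tau .
\]
Let $J=[a',a)$ have length $h$, and put $w:=\min\{\PR(F<a),\PR(F\geq a')\}$.
\begin{enumerate}
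\item If $h\geq\Delta$, then $\PR(F\in J)\geq w/4$.
\item If $h<\Delta$ and $R+h\geq\Delta(N+1)/\sqrt N$, then
$\PR(F\in J)\geq\kappa\tau\min\{w,\tau\}$.
\item If $\rho\geq1$, then
\[
\PR(F\in J)\geq\frac{\kappa}{8}\,\tau\min\{w,\tau^{2-\rho}\}.
\]
\end{enumerate}
\end{theorem}

The first assertion follows from a standard variance argument and is included for
comparison. The other two concern intervals that a single input may be able to jump over.
Their qualitative content is the following counterpart of the bound $c\geq m^{-1/2}$ of
\cite[Lem.~4.4]{SS}, in which the number of inputs does not appear.

\begin{corollary}[Gaps]\label{cor_gap}
Suppose that $U=F(X)$ gives no mass to an open interval of length $h$, and positive mass to
each side of it. Then $hD_U\leq\cD_F^2$. Equality holds for a sum of independent
nondegenerate bits.
\end{corollary}

\begin{remark}[Connection with Devroye and Lugosi \cite{DL}]
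The closest results we know are the local tail bounds of \cite{DL}, where quantiles are
shown to lie close together by applying a variance inequality to a truncation of $F$. The
idea goes back to Alon and Milman \cite{AM}, and our Lemma \ref{lem_small} is a version of
it. However, for general product measures no bound in terms of $\Delta$, $h$ and $w$ alone
can be positive when $h<\Delta$, as a multiple of a single bit shows. Theorem \ref{thm_mass}
passes this barrier by using the distant tails.
\end{remark}

\begin{remark}[Connection with subset sums and midpoints]
For a weighted sum of bits, Corollary \ref{cor_gap} follows from the classical description
of the gaps between subset sums, which goes back to Kakeya \cite{Kakeya}. Treating large and
small weights separately is familiar from Montgomery-Smith \cite{MS}. We reach $J$ by
splicing the coordinates of a point from each tail, which resembles the crossovers that
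Ollivier and Villani \cite{OV} use to count midpoints in the discrete cube. Here the weights
and the measure are arbitrary, and we estimate the spliced set by Finner's inequality
\cite{Finner}.
\end{remark}

\section{Validation with Estimated Diameters}\label{sec_val}

Fix $1/2\leq p<1$, $0<\delta\leq1/8$ and $D,c,\e>0$, and put
\[
q:=1-p,\qquad \gamma:=(1+\e)c,\qquad \Delta:=cD,\qquad R:=\frac{D}{1+\e}.
\]
We assume throughout that $\gamma\leq1$, that is, $\Delta\leq R$. With these values the
parameter $\rho$ of (\ref{params}) is the tolerance measured in units of
$\gamma\Delta=(1+\e)c^2D$.

\begin{definition}\label{def_class}
For $0<\tau<1/2$, let $\cC_\tau$ be the set of all $U=F(X)$, with any finite number of
independent inputs, such that $D_U\leq D$, $\cD_F\leq cD_U$, and, for some $\xi$,
\begin{equation}\label{tails}
\PR(U\leq\xi)\geq\tau,\qquad \PR\Bigl(U\geq\xi+\frac{D_U}{1+\e}\Bigr)\geq\tau .
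\end{equation}
Let $n^*(h)\leq\infty$ be the least $n$ for which some test, possibly randomized, based on
$n$ i.i.d.\ copies of $U$ tests $\cH_a\cap\cC_\tau$ against $\cK_{a-h}\cap\cC_\tau$ with
both errors at most $\delta$.
\end{definition}

The function $n^*$ is nonincreasing and does not depend on $a$. Condition (\ref{tails}) says
that the tail function of \cite[Def.~4.7]{SS} is at least $\tau$ at $\e$. The inequality
$\cD_F\leq cD_U$ is the form in which $c$ enters the proof of \cite[Cor.~5.1]{SS}. In our
examples the essential and ordinary diameters agree, so the distinction between them plays
no role in the lower bounds.

To state the results, let $K:=\lfloor\gamma^{-2}\rfloor$ and define
\[
h_0:=\Delta\max\Bigl\{\frac1{\sqrt{K+1}},\ \sqrt K+\frac1{\sqrt K}-\frac1\gamma\Bigr\},
\qquad
\Psi(\rho):=\max\Bigl\{\frac1{q\tau^2},\ \frac{q}{\tau^{6-2\rho}}\Bigr\}.
\]
For $h<\Delta$ we also need a rounded version of $\rho$, namely
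\[
\bar\rho:=\frac1N\Bigl\lfloor\frac{(R+h)\sqrt N}{\Delta}\Bigr\rfloor .
\]

\begin{lemma}\label{lem_round}
We have $\gamma\Delta/\sqrt{1+\gamma^2}\leq h_0\leq\gamma\Delta$. For $h<\Delta$ the
conditions $h\geq h_0$, $R+h\geq\Delta(N+1)/\sqrt N$ and $\bar\rho>1$ are equivalent. If
$\gamma\leq1/4$ and $\rho\leq2$, then $h<\Delta$ and $\bar\rho\leq\rho+13\gamma^2$.
\end{lemma}

\begin{theorem}[Upper bound]\label{thm_upper}
Let $\eta$ be given by any applicable line of
\[
\eta:=\begin{cases}
q/8,& h\geq\Delta,\\
\kappa\tau\min\{q/2,\tau\},& h_0\leq h<\Delta,\\
\frac{\kappa}{16}\tau\min\{q,\tau^{2-\rho}\},& \rho\geq1 .
\end{cases}
\]
Let $T$ be the test that accepts $\cH_a$ if and only if fewer than $n(q+\eta/2)$ of the $n$
samples lie below $a$. If $n\geq12q\eta^{-2}\log\delta^{-1}$, then both errors of $T$ on
$\cC_\tau$ are at most $\delta$. In particular, for $\rho\geq1$,
\begin{equation}\label{upper}
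n^*(h)\leq\bigl\lceil 3072\,\kappa^{-2}\,\Psi(\rho)\log\delta^{-1}\bigr\rceil .
\end{equation}
\end{theorem}

Our main result shows that no other test does substantially better.

\begin{theorem}[Lower bound]\label{thm_lower}
Let $h<\Delta$ and $0<\zeta<1$. There are $\tau_0,C>0$, depending only on $c$, $\e$, $h/D$
and $\zeta$, such that the following holds for $\tau\leq\min\{\tau_0,q/32\}$. If $h<h_0$,
then $n^*(h)=\infty$. If $h\geq h_0$, then
\[
n^*(h)\geq C^{-1}\tau^{2\zeta}\,\Psi(\bar\rho)\log\delta^{-1}.
\]
Both assertions remain true if $D_U=D$ is known and the inputs $X$ are observed.
\end{theorem}

The constants in these theorems do not depend on $q$, so they also cover failure
probabilities that tend to zero with $\tau$. For fixed $q$ we obtain the table of the
introduction.

\begin{corollary}[Smallest tolerance]\label{cor_phase}
Let $\gamma\leq1/4$ and $h_\tau(\alpha):=\inf\{h:n^*(h)\leq\tau^{-\alpha}\}$. Let
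$\tau\to0$ with all other parameters fixed.
\begin{enumerate}
\item If $0<\alpha<2$, then $h_\tau(\alpha)\to cD$.
\item If $2<\alpha\leq4$, then every limit point of $h_\tau(\alpha)/((1+\e)c^2D)$ lies in
$[3-\frac\alpha2-13\gamma^2,\ 3-\frac\alpha2]$.
\item If $\alpha>4$, then $h_\tau(\alpha)\to h_0$.
\end{enumerate}
\end{corollary}

The bound $D$ need not be known beforehand. It can be checked on the same sample by the
stop option of \cite[Def.~4.10]{SS}.

\begin{corollary}[Stop option]\label{cor_stop}
Given $h>0$ and $\rho\geq1$, put $D:=h/(\rho(1+\e)c^2)$ and let $n$ be at least the right
side of (\ref{upper}). Let $\hat D$ be the range of the sample. Stop if $(1+\e)\hat D>D$,
and otherwise apply $T$ with the third value of $\eta$. Suppose that $\cD_F\leq cD_U$ and
that (\ref{tails}) holds. Then the procedure almost surely does not stop if
$(1+\e)D_U\leq D$. Whatever the value of $D_U$, the probability that it continues and
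decides wrongly is at most $\delta$.
\end{corollary}

\begin{remark}[Scope]
The upper bounds hold for every $\tau$, while the lower bounds require $\tau$ to be small.
Some smallness is automatic: by McDiarmid's inequality \cite{McD}, $\cC_\tau$ contains only
constants unless $\tau\leq e^{-1/(2\gamma^2)}$. We do not determine what happens when
$\log\tau^{-1}$ is comparable to $\gamma^{-2}$, nor the exact value of the $O(\gamma^2)$
correction for $2<\alpha\leq4$.
\end{remark}

\section{Certification with Estimated Diameters}\label{sec_cert}

As in \cite[Cor.~5.2]{SS}, let $F=F_1+F_2$ be the sum of a model and its deviation from the
physical system, both defined on the same product. Suppose that $F_j$ satisfies the
conditions of Definition \ref{def_class} with parameters $D_j,c_j,\e,\tau$, where
$(1+\e)c_j\leq1$. The data are $n$ i.i.d.\ copies of $F_1(X)$ and, independently, $n$
i.i.d.\ copies of $F_2(X)$. The inputs are not observed. Call $h$ \emph{certifiable} if for
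every $\tau$ there are an $n$ and a test of $F(X)\in\cH_a$ against $F(X)\in\cK_{a-h}$ with
both errors at most $\delta$ for all such pairs. Let $h_{\rm cert}$ be the infimum of the
certifiable tolerances.

\begin{theorem}[Certification]\label{thm_cert}
Let $\e\leq1$ and
\[
\Lambda:=\min\{c_1D_1+c_2D_2,\ \ c_1^2D_1+D_2,\ \ D_1+c_2^2D_2\}.
\]
Then
\[
\Lambda/16\leq h_{\rm cert}\leq\max\bigl\{2,\sqrt{2\log q^{-1}}\bigr\}\,\Lambda .
\]
\end{theorem}

The first entry of $\Lambda$ is the order of the tolerance in \cite{SS}. If
$D_2\geq c_1D_1$ and $D_1\geq c_2D_2$, then $\Lambda$ is at least half of that entry, so no
amount of data improves its order. The additional obstruction is that separate samples
reveal only the marginal laws of the summands, as in the problem studied by Makarov
\cite{Makarov}. On the other hand, if the deviation has range $D_2\leq c_1^2D_1$, then the
full gain of Section \ref{sec_val} is available.

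\section{Proofs}\label{sec_proofs}

We begin with the case in which no input can jump over the interval.

\begin{lemma}\label{lem_small}
Let $J=[a',a)$ have length $h$. If $\cD_F\leq\Delta$ and $d_j\leq h$ for all $j$, then
$\PR(F\in J)\geq\kappa\,\PR(F<a)\,\PR(F\geq a')$.
\end{lemma}

\begin{proof}
Put $\phi:=\min\{a,\max\{a',F\}\}$, $u:=\PR(F<a')$, $v:=\PR(F\geq a)$ and
$\mu:=\PR(F\in J)$. Changing one input cannot take $F$ from below $a'$ to $a$ or above. So
if such a change alters $\phi$, one of the two values of $F$ lies in $J$. The Efron--Stein
inequality now gives $\operatorname{Var}\phi\leq\Delta^2\mu$. Since also
$\operatorname{Var}\phi\geq h^2uv$ and $u+v+\mu=1$, we obtain
$(u+\mu)(v+\mu)=uv+\mu\leq\mu/\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_mass}]
The first assertion follows from Lemma \ref{lem_small}, because $\kappa\geq1/2$ and one of
the two probabilities in its conclusion is at least $1/2$.

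For the others let $B:=\{j:d_j>h\}$, so that $|B|\leq N$. Write
$d(W):=\sum_{j\in W}d_j$ and $S:=d(B)$. Split a point as $(\omega,y)$, where $\omega$
consists of the coordinates in $B$, and define
\begin{align*}
f(\omega)&:=\PR_y\bigl(F(\omega,y)\geq a'\bigr),&
f_0(\omega)&:=\PR_y\bigl(F(\omega,y)\geq\xi+R\bigr),\\
g(\omega)&:=\PR_y\bigl(F(\omega,y)<a\bigr),&
g_0(\omega)&:=\PR_y\bigl(F(\omega,y)\leq\xi\bigr).
\end{align*}
Then $\E f_0,\E g_0\geq\tau$ and $f+g\geq1$. Applying Lemma \ref{lem_small} for each
$\omega$ gives
\begin{equation}\label{fg}
\PR(F\in J)\geq\kappa\,\E fg\geq\frac\kappa2\,\E\min\{f,g\}.
\end{equation}
Put $r_+:=\xi+R-a'$ and $r_-:=a-\xi$, so that $r_++r_-=R+h$. If $\omega$ and $\omega'$
differ only on $W\subset B$, then
\begin{equation}\label{move}
d(W)<r_+\ \Rightarrow\ f(\omega)\geq f_0(\omega'),\qquad
d(W)<r_-\ \Rightarrow\ g(\omega)\geq g_0(\omega').
\end{equation}
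If $r_+>S$, it follows that $f\geq\tau$ everywhere, and (\ref{fg}) gives
$\PR(F\in J)\geq\kappa\tau w$. This implies both remaining assertions. The case $r_->S$ is
symmetric. We may therefore assume that $r_+,r_-\leq S$, and in particular that
$B\neq\emptyset$.

Consider the second assertion. Number the inputs so that $d_1\geq d_2\geq\cdots$. For
$k\leq|B|$ we have
\begin{equation}\label{room}
\sum_{i<k}d_i+2d_k\leq\frac{k+1}{k}\sum_{i\leq k}d_i\leq\frac{k+1}{\sqrt k}\Delta
\leq\frac{N+1}{\sqrt N}\Delta\leq R+h .
\end{equation}
Equality throughout would force $k=N$, $d_1=\dots=d_N=\Delta/\sqrt N$ and $d_j=0$ for
$j>N$. Then $R\leq\sum_jd_j=\Delta\sqrt N$ and $h<\Delta/\sqrt N$, contradicting the last
inequality in (\ref{room}). So the left side of (\ref{room}) is strictly less than $R+h$.

Take two bins with capacities $r_+$ and $r_-$. These are positive, since each is at least
$R+h-S$ and $S\leq\Delta\sqrt N$. Place the weights $d_1,\dots,d_{|B|}$ in turn into the bin
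with more room. Before step $k$ the total room exceeds $2d_k$, so that bin has more room
than $d_k$. We obtain a partition $B=W_+\cup W_-$ with $d(W_\pm)<r_\pm$. By (\ref{move}),
$f$ is at least the average of $f_0$ over the coordinates in $W_+$, and $g$ is at least the
average of $g_0$ over those in $W_-$. These two averages are independent. Hence
$\E fg\geq\tau^2$, and (\ref{fg}) proves the second assertion.

Now consider the third. Let $d_*:=\max_{j\in B}d_j$ and $e:=d_*-h>0$. Since
\[
hS=\sum_{j\in B}d_j^2-\sum_{j\in B}d_j(d_j-h)<\Delta^2-he ,
\]
we have $R>\rho(S+e)\geq\rho S+e$. As $r_++r_--d_*=R-e$ and $r_\pm\leq S$, this gives
\begin{equation}\label{slack}
r_++r_--d_*>\rho S\geq S,\qquad r_\pm-d_*>(\rho-1)S .
\end{equation}
In particular $\rho<2$, so that $\theta:=2-\rho\in(0,1]$.

We next construct random sets $W_+,W_-\subset B$ such that
\begin{equation}\label{cover}
W_+\cup W_-=B,\qquad d(W_\pm)<r_\pm,\qquad
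\Pr(j\notin W_\pm)\leq\theta\quad(j\in B).
\end{equation}
Divide a circle of circumference $S$ into arcs $I_j$ of lengths $d_j$, $j\in B$. Choose a
uniform point $Z$, move clockwise to the end of the arc containing it, and cut the circle
there. Measured clockwise from the cut, $I_j$ occupies an interval
$[\ell_j,\ell_j+d_j]\subset[0,S]$. Put
\[
W_+:=\{j:\ell_j+d_j<r_+\},\qquad W_-:=\{j:S-\ell_j<r_-\}.
\]
Clearly $d(W_\pm)<r_\pm$. An index in neither set would satisfy $S+d_j\geq r_++r_-$, which
(\ref{slack}) excludes. Let $z_j$ be the clockwise distance from $Z$ to the start of $I_j$.
It is uniform on $[0,S]$. Almost surely $z_j-\ell_j$ is the distance from $Z$ to the cut,
and so lies in $[0,d_*]$. Therefore $j\in W_+$ whenever $z_j<r_+-d_*$, and $j\in W_-$
whenever $S-z_j<r_--d_*$. By (\ref{slack}) each of these events has probability at least
$\rho-1=1-\theta$. This proves (\ref{cover}).

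The complements $T_\pm:=B\setminus W_\pm$ are disjoint. For a measurable set $A$ of points
$\omega$ and for $T\subset B$, let $A_T$ be the set of $\omega$ such that the section of $A$
at $\omega_T$ has positive measure. This set depends only on $\omega_T$, and it contains $A$
up to a null set. If $\PR(A)>0$, Finner's inequality with the weights
$\Pr(T_\pm=T)/\theta$ gives
\begin{equation}\label{shadow}
\sum_T\Pr(T_\pm=T)\log\PR(A_T)\geq\theta\log\PR(A).
\end{equation}
Fix $0<u<1$ and put $A^+:=\{f_0>u\}$ and $A^-:=\{g_0>u\}$. By (\ref{move}), $f>u$ on
$A^+_{T_+}$ and $g>u$ on $A^-_{T_-}$. Since $T_+$ and $T_-$ are disjoint, every realization
of them satisfies
\[
\PR(\min\{f,g\}>u)\geq\PR(A^+_{T_+})\,\PR(A^-_{T_-}).
\]
Averaging the logarithm of this inequality and using (\ref{shadow}), we find
\[
\PR(\min\{f,g\}>u)\geq\varphi(u)^\theta\psi(u)^\theta,\qquad
\varphi(u):=\PR(f_0>u),\quad\psi(u):=\PR(g_0>u).
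\]
This is also trivially true if $\varphi(u)\psi(u)=0$.

The functions $\varphi$ and $\psi$ are nonincreasing on $(0,1)$, and each has integral at
least $\tau$. So the sets $\{\varphi\geq\tau/2\}$ and $\{\psi\geq\tau/2\}$ are nested. By
symmetry, suppose that the first is contained in the second. Using
$\varphi^\theta\geq\varphi$, we obtain
\[
\E\min\{f,g\}\geq\int_0^1\varphi^\theta\psi^\theta\,du
\geq\Bigl(\frac\tau2\Bigr)^{\theta}\int_{\{\varphi\geq\tau/2\}}\varphi\,du
\geq\Bigl(\frac\tau2\Bigr)^{1+\theta}\geq\frac{\tau^{3-\rho}}4 .
\]
The third assertion now follows from (\ref{fg}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_gap}]
If $hD_U>\cD_F^2$, choose a half-open interval $J$ inside the gap and $R<D_U$ such that
$|J|R>\cD_F^2$. The tail hypothesis of Theorem \ref{thm_mass} holds for some $\tau>0$, and
$w>0$. Its third assertion gives $\PR(F\in J)>0$, a contradiction. A sum of $m$ bits has
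$h=1$ and $D_U=\cD_F^2=m$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_round}]
The bounds on $h_0$ follow from $K\leq\gamma^{-2}<K+1$ and the monotonicity of $x+1/x$ on
$[1,\infty)$. The second and third conditions are equivalent by the definition of
$\bar\rho$. To compare them with the first, note that $R=\Delta/\gamma$ lies in
$[\Delta\sqrt K,\Delta\sqrt{K+1})$.

If $h<\Delta/\sqrt{K+1}$, then $N\geq K+1$. So $R<\Delta\sqrt N$ and $h<\Delta/\sqrt N$, and
the first two conditions both fail. If $\Delta/\sqrt{K+1}\leq h<\Delta/\sqrt K$, then $N=K$
and they coincide. If $h\geq\Delta/\sqrt K$, then $N<K$ and both hold.

For the last assertion put $x:=h^2/\Delta^2=\rho^2\gamma^2\leq4\gamma^2\leq1/4$. Since
$N\geq1/x-1$,
\[
\bar\rho\leq\frac{R+h}{\Delta\sqrt N}\leq\frac{\rho+x}{\sqrt{1-x}}\leq(\rho+x)(1+x)
\leq\rho+\frac{13}4x\leq\rho+13\gamma^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_upper}]
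In each case $\eta\leq q/2$. Under $\cH_a$ we have $\PR(U<a)\leq q$. We claim that
$\PR(U<a)\geq q+\eta$ for $U\in\cK_{a'}\cap\cC_\tau$.

If $\PR(U\geq a')<q/2$, then $\PR(U<a)>1-q/2\geq3q/2$ and the claim holds. Otherwise $U$ is
not constant, because $\PR(U<a')>q$, and so $\lambda:=D_U/D\in(0,1]$. Apply Theorem
\ref{thm_mass} with $\lambda\Delta$, $\lambda R$ and the interval
$[a',a'+\lambda h)\subset[a',a)$. This scaling does not change $\kappa$, $\rho$ or $N$, and
$w\geq q/2$. Together with Lemma \ref{lem_round}, the theorem shows that the interval has
mass at least $\eta$. This proves the claim.

The Chernoff bounds now show that the two errors are at most $e^{-n\eta^2/(12q)}$ and
$e^{-n\eta^2/(8(q+\eta))}\leq e^{-n\eta^2/(12q)}$. Substituting the third value of $\eta$
gives (\ref{upper}).
\end{proof}

For the lower bound we use the ramps of Example \ref{ex_ramp}. A ramp of height $M$ is a
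function $V$ of independent bits, with values in $[0,M]$ and arbitrarily small McDiarmid
diameter, such that $\PR(V=M)=t$ and $\PR(V>0)=O(t^{1-\zeta})$. The next lemma turns a
nearly empty interval into a bound on $n^*$.

\begin{lemma}\label{lem_two}
Let $h<h'\leq R$ and $0<\eta\leq q/32$. Let $F_0$ be a function on a finite product with
$\cD_{F_0}<\Delta$. Suppose that one input contains, as an independent component, a bit
$\beta$ with $\PR(\beta=0)=\pi$, and that the following hold for every $\pi\in[q/2,3q/2]$.
\begin{enumerate}
\item[(a)] $\PR(F_0\leq\xi_-)\geq2\tau$ and $\PR(F_0\geq\xi_+)\geq\tau$, where
$\xi_-\leq0$ and $\xi_+\geq h'$ are fixed numbers with $\xi_+-\xi_-\geq R$.
\item[(b)] $\PR(F_0\leq0\mid\beta=1)\leq q/8$ and $\PR(F_0\leq0\mid\beta=0)\geq7/8$.
\item[(c)] $\PR(0<F_0<h')\leq\eta$.
\end{enumerate}
Then $n^*(h)\geq q\log\delta^{-1}/(384\eta^2)$, even if $D_U=D$ is known and the inputs are
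observed.
\end{lemma}

\begin{proof}
Put $\xi:=\max\{\xi_-,h'-R\}$, so that $[0,h']\subset[\xi,\xi+R]\subset[\xi_-,\xi_+]$. Let
$\tilde F_0$ be $F_0$ truncated to $[\xi,\xi+R]$. Truncation increases no partial diameter
and preserves the events $\{F_0\leq0\}$ and $\{F_0<h'\}$. On new inputs take a ramp $V'$ of
height $\e R$ with $\cD_{V'}^2\leq\Delta^2-\cD_{F_0}^2$ and $\PR(V'>0)\leq\eta$. Then
$U:=\tilde F_0+V'$ has essential diameter $(1+\e)R=D$ and McDiarmid diameter at most $cD$.
By (a) it satisfies (\ref{tails}). Thus $U\in\cC_\tau$ for every $\pi\in[q/2,3q/2]$.

By (b), $\PR(F_0\leq0)=u_0+u_1\pi$ with $0\leq u_0\leq q/8$ and $3/4\leq u_1\leq1$. Define
$\pi_0$ and $\pi_1$ by
\[
u_0+u_1\pi_0=q-\eta,\qquad u_0+u_1\pi_1=q+2\eta .
\]
Then $q/2\leq\pi_0<\pi_1\leq3q/2$ and $\pi_1-\pi_0\leq4\eta$. Take $a=h'$, so that
$a'=h'-h>0$. Under $\pi_0$, (c) gives $\PR(U<a)\leq\PR(F_0<h')\leq q$, and so $U\in\cH_a$.
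Under $\pi_1$ we have $\PR(U<a')\geq\PR(F_0\leq0)-\PR(V'>0)>q$, and so $U\in\cK_{a'}$.

The two systems have the same response function, and their input laws differ only in
$\beta$. The Kullback--Leibler divergence between these laws is at most
\[
\frac{(\pi_1-\pi_0)^2}{\pi_0(1-\pi_0)}\leq\frac{128\eta^2}{q}.
\]
By Lemma \ref{lem_known}, a test with errors at most $\delta$ needs
$2\delta\geq\frac12e^{-128n\eta^2/q}$. Finally,
$\log(4\delta)^{-1}\geq\frac13\log\delta^{-1}$ because $\delta\leq1/8$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_lower}]
Below, $C$ denotes constants that depend only on $c$, $\e$, $h/D$ and $\zeta$, and $\tau$
is assumed small in terms of the same quantities. We give two constructions.

\emph{One large input.} Choose $h'\in(h,\Delta)$ and a ramp $V$ of height $R$ with $t=\tau$
and $\cD_V^2<\Delta^2-h'^2$. Put $F_0:=\max\{h'\beta,V\}$. For small $\tau$ we have
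$\PR(V=0)\geq7/8$. Hence (b) holds, and since $7q/16\geq2\tau$, so does (a) with $\xi_-=0$
and $\xi_+=R$. If $0<F_0<h'$, then $\beta=0$ and $V>0$. So (c) holds with
$\eta=Cq\tau^{1-\zeta}$, which is at most $q/32$ for small $\tau$. Lemma \ref{lem_two} gives
\begin{equation}\label{first}
n^*(h)\geq C^{-1}\tau^{2\zeta}\,\frac{\log\delta^{-1}}{q\tau^2}.
\end{equation}
This proves the theorem when $\bar\rho\geq2$, since then $\Psi(\bar\rho)=1/(q\tau^2)$.

\emph{Many large inputs.} Now let $\bar\rho<2$. Put $k:=1$ if $\bar\rho\leq1$, and
$k:=N\bar\rho-N+1$ otherwise. In both cases $k$ is an integer with $1\leq k\leq N$ and
$(N+k)\Delta/\sqrt N>R+h$. We can therefore choose $h'$ and $s$ with
\[
h<h'\leq s<\Delta/\sqrt N,\qquad (N+k)s-h'\geq R .
\]
Let $\omega_1,\dots,\omega_N$ be independent with values in $\{-,0,+\}$, where
\[
\PR(\omega_j=+)=\frac1{8N},\qquad\PR(\omega_j=-)=(4\tau)^{1/N}.
\]
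Let $n_+$ and $n_-$ count the two signs. We regard the pair $(\omega_1,\beta)$ as a single
input. On further inputs take a ramp $V$ of height $M:=(N+k)s$ with $t=(8N)^N\tau$ and
$\cD_V^2<\Delta^2-Ns^2$. Define
\begin{gather*}
G_0:=h'\,\mathbf 1\{\beta=1\text{ or }n_+\geq1\},\qquad
G_-:=h'+(N-k-n_-)s,\qquad G_+:=n_+s+V-M,\\
F_0:=\max\bigl\{\min\{G_0,G_-\},\,G_+\bigr\}.
\end{gather*}
Each of the first $N$ inputs changes each of $G_0,G_-,G_+$ by at most $s$, and the other
inputs affect only $V$. Hence $\cD_{F_0}^2\leq Ns^2+\cD_V^2<\Delta^2$.

If $n_+=N$ and $V=M$, which has probability $\tau$, then $F_0\geq Ns$. If $n_-=N$ and
$V=0$, which has probability at least $2\tau$, then $F_0\leq h'-ks$. Thus (a) holds with
$\xi_+=Ns$ and $\xi_-=h'-ks$.

Let $E:=\{n_-\geq N-k+1\}$. Then $G_-\leq0$ on $E$ and $G_-\geq h'$ off $E$. When $\beta=1$,
the event $F_0\leq0$ implies $E$. When $\beta=0$, the event $n_+=0$ implies $F_0\leq0$, and
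it has probability at least $7/8$. Thus (b) holds provided that $\PR(E)\leq q/8$.

Next suppose that $0<F_0<h'$. Since $\min\{G_0,G_-\}$ takes no value in $(0,h')$, it must be
at most $0$, and so $G_+>0$. This forces both $n_+\geq1$ and $V>0$. But then $G_0=h'$, and
so $G_-\leq0$. We have shown that
\begin{equation}\label{inside}
\{0<F_0<h'\}\subset E\cap\{n_+\geq1\}\cap\{V>0\}.
\end{equation}

If $h<h_0$, then $k=1$ by Lemma \ref{lem_round}. In this case $E=\{n_-=N\}$ has probability
$4\tau\leq q/8$, and the right side of (\ref{inside}) is empty. Lemma \ref{lem_two} applies
with arbitrarily small $\eta$, and so $n^*(h)=\infty$.

If $h\geq h_0$, then $(N-k+1)/N=2-\bar\rho$, and a union bound gives
$\PR(E)\leq2^{N+2}\tau^{2-\bar\rho}$. If this bound exceeds $q/8$, then
$\Psi(\bar\rho)\leq4^{N+5}/(q\tau^2)$ and (\ref{first}) suffices. Otherwise (b) holds, and
by (\ref{inside}) and independence (c) holds with
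\[
\eta=2^{N+2}\tau^{2-\bar\rho}\cdot C\tau^{1-\zeta}\leq q/32 .
\]
Lemma \ref{lem_two} then gives
$n^*(h)\geq C^{-1}\tau^{2\zeta}q\tau^{2\bar\rho-6}\log\delta^{-1}$. Together with
(\ref{first}) this completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_phase}]
By Theorem \ref{thm_upper}, $n^*(\Delta)$ is bounded as $\tau\to0$. By Theorem
\ref{thm_lower}, $n^*(h)\geq\tau^{-2+o(1)}$ for each $h<\Delta$. This gives the first
assertion.

Let $2<\alpha\leq4$. If $\rho>3-\alpha/2$, then $n^*(h)=o(\tau^{-\alpha})$ by (\ref{upper}).
If $\rho<3-\alpha/2-13\gamma^2$, then $6-2\bar\rho>\alpha$ by Lemma \ref{lem_round}, and
Theorem \ref{thm_lower} with small $\zeta$ gives $n^*(h)>\tau^{-\alpha}$ for small $\tau$.
This gives the second assertion.

Finally, $n^*(h_0)=O(\tau^{-4})$ by Theorem \ref{thm_upper}, while for each $h<h_0$ we have
$n^*(h)=\infty$ for small $\tau$. This gives the third.
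\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_stop}]
The first assertion holds because $\hat D\leq D_U$ almost surely. If $D_U\leq D$, the second
follows from Theorem \ref{thm_upper}. If $D_U>D$, the procedure continues only when
$\hat D<D_U/(1+\e)$. The sample must then miss one of the two tails in (\ref{tails}), which
has probability at most $2e^{-n\tau}\leq\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_cert}]
We begin with the upper bound. By \cite[Cor.~2.4]{SS}, the test based on the sum of the two
sample means works, for $n$ large enough, whenever
\[
h>(c_1D_1+c_2D_2)\Bigl(\sqrt{\tfrac12\log p^{-1}}+\sqrt{\tfrac12\log q^{-1}}\Bigr).
\]
The second factor is at most $\sqrt{2\log q^{-1}}$.

Alternatively, let $v$ be one observed value of $F_2$. Then $|F_2-v|\leq D_2$ almost surely.
Hence $F\in\cH_a$ implies $F_1\in\cH_{a-v-D_2}$, and $F\in\cK_{a'}$ implies
$F_1\in\cK_{a'-v+D_2}$. By Theorem \ref{thm_upper} these hypotheses on $F_1$ can be tested
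when $h-2D_2\geq(1+\e)c_1^2D_1$. So $2(c_1^2D_1+D_2)$ is certifiable, and by symmetry so is
$2(D_1+c_2^2D_2)$.

For the lower bound we may suppose that $c_1D_1\geq c_2D_2$. Put
$b:=\frac12\min\{c_1D_1,D_2\}$. If $D_2\geq c_1D_1$, then $\Lambda\leq4b$, and otherwise
$\Lambda\leq c_1^2D_1+2b$. In both cases $\Lambda\leq2\max\{c_1^2D_1,2b\}$. Taking $F_2=0$
and using Theorem \ref{thm_lower} and Lemma \ref{lem_round}, we get
$h_{\rm cert}\geq c_1^2D_1/\sqrt2$. It therefore suffices to show that $b/4$ is not
certifiable.

Let $V$ be a ramp of height $D_1$ with $\sigma=c_2b/4$ and $\zeta=1/4$, and let $V'$ be an
independent copy. Let $\beta$ be an independent bit with $\PR(\beta=0)=q/\PR(V<b/2)$, which
is less than $1$ for small $t$. Consider two systems with the same model
$F_1:=\max\{b\beta,V\}$ and with the respective deviations
\[
F_2:=\min\{V,b\},\qquad F_2':=\min\{V',b\}.
\]
The model has essential diameter $D_1$ and McDiarmid diameter at most
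$\sqrt2\,b\leq c_1D_1$. Each deviation has essential diameter $b\leq D_2$ and McDiarmid
diameter at most $c_2b$. Their extreme values have positive probability, so once $t$ is
fixed, (\ref{tails}) holds for all small $\tau$. The two systems generate data with the same
law.

In the first system $F<b$ exactly when $\beta=0$ and $V<b/2$. This has probability $q$, so
the system is in $\cH_b$. In the second system $F=V+\min\{V',b\}$ when $\beta=0$, and hence
\[
\PR(F\geq3b/4\mid\beta=0)\leq2\PR(V\geq3b/4)+\PR(V>0)^2 .
\]
As $t\to0$, both terms on the right are $o(\PR(V\geq b/2))$. For the first this holds
because $V$ takes a value in $[b/2,3b/4)$. For the second it holds because
$\PR(V>0)^2=O(t^{3/2})$ and $\PR(V\geq b/2)\geq t$. So for small $t$ we have
$\PR(F<3b/4)>\PR(\beta=0)\PR(V<b/2)=q$, and the second system is in $\cK_{3b/4}$. No test
can separate the two systems.
\end{proof}

\section{Appendix}

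The following lemma collects the standard results used above.

\begin{lemma}\label{lem_known}
\begin{enumerate}
\item (Efron--Stein, \cite[Thm.~3.1]{BLM}.) Let $X$ have independent components, and let
$X^{(j)}$ be $X$ with its $j$-th component resampled. For bounded measurable $\phi$,
$\operatorname{Var}\phi(X)\leq\frac12\sum_j\E(\phi(X)-\phi(X^{(j)}))^2$.
\item (Finner, \cite{Finner}.) On a finite product of probability spaces, let each event
$A_T$ depend only on the coordinates in $T$. If $\lambda_T\geq0$ and
$\sum_{T\ni j}\lambda_T\leq1$ for every $j$, then
$\PR(\bigcap_TA_T)\leq\prod_T\PR(A_T)^{\lambda_T}$.
\item (Chernoff, \cite[Thm.~2.3]{McD}.) If $Z$ is binomial with mean $\mu$ and
$0\leq x\leq1$, then $\PR(Z\geq(1+x)\mu)\leq e^{-x^2\mu/3}$ and
$\PR(Z\leq(1-x)\mu)\leq e^{-x^2\mu/2}$.
\item (Bretagnolle--Huber, \cite[Ch.~2]{Tsy}.) The two errors of any test of $P^n$ against
$Q^n$ sum to at least $\frac12e^{-n\,{\rm KL}(Q\|P)}$. Moreover
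${\rm KL}(Q\|P)\leq\chi^2(Q\|P)$.
\end{enumerate}
\end{lemma}

\begin{example}[Ramps]\label{ex_ramp}
Let $M,\sigma>0$ and $0<\zeta<1$. Choose an integer $l$ so large that
$m:=\lceil l/\zeta\rceil$ satisfies $M\sqrt m/l\leq\sigma$. For $0<t<1$ take $m$ independent
bits, each equal to $1$ with probability $t^{1/m}$. Let $Z$ be the number of zeros, and put
\[
V:=M\max\{0,1-Z/l\}.
\]
Then $\cD_V\leq\sigma$, $\PR(V=M)=t$ and $\PR(V=0)>0$. Since $V>0$ requires at least $m-l$
ones,
\[
\PR(V>0)\leq2^mt^{(m-l)/m}\leq2^mt^{1-\zeta}.
\]
The values of $V$ are $iM/l$ for $0\leq i\leq l$, and their spacing is at most $\sigma$. For
$i\geq1$ we have $\PR(V=iM/l)\sim\binom m{l-i}t^{(m-l+i)/m}$ as $t\to0$. Consequently
$\PR(V>v)=o(\PR(V=v))$ for each positive value $v$. The number $m$ of inputs does not depend
on $t$.
\end{example}

\end{document}
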